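# Sharp Guarantees and a Sharp Uniqueness Threshold for the Weights of the Optimally Weighted Moving Average $T^2$ Control Chart

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimally weighted moving average (OWMA) $T^2$ control chart of Zhao et al. takes its weights from a system of nonlinear equations. These equations are known to be solvable and necessary for optimality. This paper determines how good their solutions are.

The window covariance matrix is assumed nonsingular, and its spread $\kappa$ is defined by a cross-ratio and never exceeds its condition number. If $\kappa\le2$, the equations have exactly one solution, this solution is globally optimal, and the usual fixed-point iteration converges to it at an explicit rate. If $\kappa>2$, every solution attains at least the fraction $27\kappa^2(\kappa-1)^2/[4(\kappa^2-\kappa+1)^3]$ of the optimal detectability index. Over general covariance matrices this fraction is best possible, and the weight problem is NP-hard for spreads arbitrarily close to 2.

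For the population covariance of a stationary process, a second sharp bound is given in terms of the spectrum. It has threshold 3 and does not depend on the window length. Finally, if the spectral density is bounded, uniformly positive definite and continuous at zero, the solution is unique for all sufficiently long windows.

## 1. Introduction

Intermittent faults (IFs) are often too small to be seen in a single observation, so monitoring schemes average the data over a time window. For independent data, the detectability of IFs by equally weighted $T^2$ charts was analyzed in [2]. For autocorrelated data, unequal weights can do better.

In [1], Zhao, He, Zhang, Ji, Zhou and Pecht chose the weights to maximize a detectability index. Their main theorem gives first- and second-order necessary conditions, and they proved by Brouwer's theorem that the first-order equations have a solution. Uniqueness was obtained for one variable and, in the large-sample limit, for independent data and for windows of length two. A fixed-point iteration was recommended on empirical grounds. In [3], uniqueness was proved for a scalar index, where the problem is a convex quadratic program.

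With several variables, the problem amounts to minimizing a biquadratic form over two affine hyperplanes. Related problems have been studied in other fields. In [4], alternating minimization was used to design separable beamformers. In [5], biquadratic optimization over spheres was shown to be NP-hard. In [6], a sharp restricted isometry threshold was found for the absence of spurious local minima in rank-one matrix recovery; there, unlike here, the data are fitted exactly by a rank-one matrix. In [7, 8], condition-number criteria were given for the convexity of products of quadratic forms.

These results leave three questions open for the OWMA chart. When are the equations of [1] sufficient for global optimality? How much detectability can be lost when they are not? Can the optimum always be computed efficiently?

Throughout, the window covariance is nonsingular, as in [1]. The contributions are the following.

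1. Every solution of the equations is given a global performance guarantee, in every dimension. The guarantee is best possible for each value of the spread $\kappa$ (Theorem 1).
2. For $\kappa\le2$, the equations are necessary and sufficient, their solution is unique, and the iteration converges from every feasible starting point (Theorem 2). The constant 2 cannot be increased, even for stationary covariances (Proposition 2).
3. For general covariance matrices and window length $W$, the problem is NP-hard already when $\kappa\le2+4/(W-2)$ (Theorem 3).
4. For stationary processes of finite spectral spread, a sharp guarantee independent of $W$ is derived (Theorem 4).
5. For spectral densities that are bounded, uniformly positive definite and continuous at zero, uniqueness and convergence hold for all long windows, whatever the spread (Theorem 5).

Sections 2 and 3 recall the chart and its detectability condition. Section 4 treats general covariance matrices, and Section 5 treats stationary processes. Examples and conclusions follow in Sections 6 and 7.

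**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $1_W$ is the vector of $W$ ones, and $\otimes$ is the Kronecker product. The symbols $\succ$ and $\succeq$ refer to the positive definite order. We write $\mathbf n(x)=(\cos x,\sin x)^T$, and $\sigma(z)=(z_1^2-z_2^2,\,2z_1z_2)^T$ for $z\in\mathbb R^2$. Thus $\sigma(\mathbf n(x))=\mathbf n(2x)$.

## 2. Methodology

### 2.1. Preliminaries

Two classical results will be needed.

**Lemma 1** (see [9]). *For a binary quartic $h_0x^4+4h_1x^3s+6h_2x^2s^2+4h_3xs^3+h_4s^4$, let $\mathcal I=h_0h_4-4h_1h_3+3h_2^2$ and $\mathcal J=\det[h_{i+j}]_{i,j=0}^2$. A linear substitution of determinant $D$ multiplies $\mathcal I$ by $D^4$ and $\mathcal J$ by $D^6$.*

**Lemma 2** (Motzkin and Straus [10]). *If a graph has adjacency matrix $A$ and clique number $q$, then $\max\{z^TAz: z\ge0,\ \sum_iz_i=1\}=1-1/q$.*

### 2.2. Weighted moving average $T^2$ control chart

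Let $X_k\in\mathbb R^p$ be the observations, and let the weight $a$ belong to $\mathcal A=\{a\in\mathbb R^W:1_W^Ta=1\}$. Let $\Gamma\in\mathbb R^{pW\times pW}$ be the covariance matrix of a stacked window $(X_k;\dots;X_{k-W+1})$. It may be the sample matrix $\hat\Gamma^W$ of [1] or the population matrix. We keep the assumption made there.

**Assumption 1.** $\Gamma\succ0$.

The average $\tilde X_k=\sum_ja_jX_{k-j+1}$ has covariance matrix
$$S(a)=(a\otimes I_p)^T\Gamma(a\otimes I_p).$$
With $\tilde X$ the training mean, the chart alarms when $(\tilde X_k-\tilde X)^TS(a)^{-1}(\tilde X_k-\tilde X)>\delta^2$. We use the Gaussian control limit $\delta^2$ of [1], which does not depend on $a$.

## 3. Detectability analysis

Consider an IF with unit direction $\xi$ and magnitude $\zeta$. Let $W^\#$ be the minimum of its active duration and the two adjacent inactive durations. By [1, Theorem 1], for $W\le W^\#$ the IF is guaranteed detectable if and only if
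$$\beta(a)\zeta^2>2\delta^2,\qquad\text{where }\ \beta(a)=\tfrac12\xi^TS(a)^{-1}\xi. \tag{1}$$

The index $\beta$ has a variational form. Put $\gamma(v)=(I_W\otimes v)^T\Gamma(I_W\otimes v)$ and
$$f(a,v)=v^TS(a)v=a^T\gamma(v)a .$$
Let $f(a,d;v,e)$ be the polarization of $f$. It is linear in each argument, symmetric in $(a,d)$ and in $(v,e)$, and satisfies $f(a,a;v,v)=f(a,v)$. With $\mathcal V=\{v:\xi^Tv=1\}$, define
$$\phi(a)=\min_{v\in\mathcal V}f(a,v)=\frac1{2\beta(a)},\qquad \psi(v)=\min_{a\in\mathcal A}f(a,v).$$
By the Cauchy–Schwarz inequality, the unique minimizers are
$$v_a=\frac{S(a)^{-1}\xi}{\xi^TS(a)^{-1}\xi},\qquad a_v=\frac{\gamma(v)^{-1}1_W}{1_W^T\gamma(v)^{-1}1_W}.$$
Both $\phi$ and $\psi$ are real analytic away from the origin, with $\nabla\phi(a)=2\gamma(v_a)a$ and $\nabla\psi(v)=2S(a_v)v$. Moreover, $\phi$ is coercive, since $\phi(a)\ge\lambda_{\min}(\Gamma)\|a\|^2$.

## 4. Determination of the weight

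### 4.1. Problem formulation and main results

**Problem 1.** Find $a^*\in\mathcal A$ attaining $\beta^*=\max_{\mathcal A}\beta$.

A maximizer exists by coercivity. In our notation, the first-order equations of [1, Theorem 2] are
$$a\in\mathcal A,\qquad \gamma(v_a)\,a\in\mathbb R1_W, \tag{2}$$
and the iteration of [1, Remark 4] is
$$a^{k+1}=a_v\quad\text{with } v=v_{a^k}. \tag{3}$$

We call a solution of (2) a *critical weight*, and we call $\beta(a)/\beta^*$ its *efficiency*. Critical weights are the stationary points of $\phi$ on $\mathcal A$. Equivalently, they are the first components of the stationary points of $f$ on $\mathcal A\times\mathcal V$. If $a$ is critical and $v=v_a$, then $a=a_v$ and
$$f(a,a';v,v)=f(a,a;v,v')=f(a,v)\qquad(a'\in\mathcal A,\ v'\in\mathcal V). \tag{4}$$

**Definition 1.** The *spread* $\kappa\ge1$ of $\Gamma$ is defined by
$$\kappa^2=\sup\frac{f(a,v)f(a',v')}{f(a,v')f(a',v)},$$
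where the supremum is over nonzero $a,a'\in\mathbb R^W$ and $v,v'\in\mathbb R^p$.

**Remark 1.** This is the cross-ratio underlying Birkhoff's projective diameter [11]. It measures how much reweighting can change the shape of $S(a)$. Invertible linear changes of $a$ and of $v$ leave it unchanged. For $A,B\succ0$ and $m>0$,
$$m\le \frac{f(a,v)}{(a^TAa)(v^TBv)}\le M\ \text{ for all }a,v\ne0\quad\Longrightarrow\quad\kappa\le \frac Mm. \tag{5}$$
In particular, $\kappa$ is at most the condition number of $(A\otimes B)^{-1/2}\Gamma(A\otimes B)^{-1/2}$. We have $\kappa=1$ when $p=1$, and for the population covariance of independent, identically distributed data.

Set $c=(\kappa-1)/(\kappa+1)$. Define $\rho(\kappa)=1$ for $\kappa\le2$, and
$$\rho(\kappa)=\frac{27\kappa^2(\kappa-1)^2}{4(\kappa^2-\kappa+1)^3}=1-\frac{(1-9c^2)^2}{(1+3c^2)^3}\qquad(\kappa\ge2). \tag{6}$$
The function $\rho$ is continuous, and it is strictly decreasing on $[2,\infty)$.

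The first lemma is a real form of the scaling normal form for positive maps [12, 13]. We include a proof.

**Lemma 3.** *Let $E\subset\mathbb R^W$ and $E'\subset\mathbb R^p$ be two-dimensional subspaces, containing nonzero vectors $a$ and $v$ respectively. There are linear coordinates $z$ on $E$ and $w$ on $E'$ in which $a$ and $v$ are multiples of $\mathbf n(0)$ and*
$$f(z,w)=\|z\|^2\|w\|^2+\sigma(z)^TC\sigma(w),\qquad\|C\|\le c .$$
*Consequently,*
$$f(\mathbf n(x),\mathbf n(x');\mathbf n(y),\mathbf n(y'))=\cos(x-x')\cos(y-y')+\mathbf n(x+x')^TC\,\mathbf n(y+y'). \tag{7}$$

**Proof.** Minimize $\sum_{i,j}f(z^i,w^j)$ over bases $(z^1,z^2)$ of $E$ and $(w^1,w^2)$ of $E'$ of unit area. The sum is at least $\lambda_{\min}(\Gamma)\sum_i\|z^i\|^2\sum_j\|w^j\|^2$, and each of these two sums is at least 2. Hence the minimum is attained. In the coordinates of a minimizing pair, expand
$$f=c_0\|z\|^2\|w\|^2+(z^TLz)\|w\|^2+\|z\|^2w^TL'w+\sigma(z)^TC\sigma(w),$$
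where $L$ and $L'$ are symmetric and traceless.

Replacing the first basis by the columns of $e^{tL}$ preserves its area and changes the sum to $2\operatorname{tr}((c_0I+L)e^{2tL})$. The derivative at $t=0$ is $4\operatorname{tr}L^2$, so $L=0$. Likewise $L'=0$. Since $c_0>0$, we may rescale to get $c_0=1$, and then rotate so that $a$ and $v$ lie on the first axes.

Choose unit vectors $z,w$ with $\sigma(z)^TC\sigma(w)=\|C\|$. Since $\sigma(z^\perp)=-\sigma(z)$, positivity of $f$ gives $\|C\|<1$. Definition 1, applied to $z,z^\perp,w,w^\perp$, gives $(1+\|C\|)/(1-\|C\|)\le\kappa$. Polarization gives (7). ∎

The main proof reduces to the following computation in the plane.

**Lemma 4.** *Let $H(z)=(1+c)(z_1^4+z_2^4)+(2-6c)z_1^2z_2^2$, with symmetric four-linear form $H[\cdot,\cdot,\cdot,\cdot]$. Then*
$$\max_{z,w\ne0}\frac{H[z,z,z,w]^4}{H(z)^3H(w)}=\frac1{\rho(\kappa)}. \tag{8}$$
*If $\kappa>2$, there is a basis $z,d$ such that, with $\eta=1-\rho(\kappa)$,*
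$$H(xz+sd)=x^4-4\eta xs^3+3\eta s^4 . \tag{9}$$

**Proof.** In complex notation $H(z)=|z|^4+c\operatorname{Re}z^4$, which is positive for $z\neq0$. By homogeneity the maximum exists, and $w=z$ shows that it is at least 1.

Suppose it equals $1/(1-\eta)$ with $\eta>0$. Scale a maximizing pair so that $H(z)=H[z,z,z,w]=1$, and put $d=w-z\ne0$. Then $H[z,z,z,d]=0$, so $z,d$ is a basis. Stationarity under $z\mapsto z+\epsilon d$ gives $H[z,z,d,d]=0$. Stationarity under $w\mapsto w+\epsilon d$ says that $H(z+sd)$ has zero derivative at $s=1$, where its value is $1-\eta$. These conditions force the form (9).

For (9), $\mathcal I=3\eta$ and $\mathcal J=-\eta^2$. In the original coordinates, $\mathcal I=\frac43(1+3c^2)$ and $\mathcal J=\frac8{27}(1-9c^2)$. By Lemma 1,
$$\eta=\frac{27\mathcal J^2}{\mathcal I^3}=\frac{(1-9c^2)^2}{(1+3c^2)^3}.$$

It remains to decide when the maximum exceeds 1. If $c\le1/3$, then $H=(1-3c)\|z\|^4+4c(z_1^4+z_2^4)$ is convex. The form (9) is not convex, so the maximum is 1. If $c>1/3$, then $z=(1,0)$ and $w=(1,s)$ with small $s\neq0$ give a ratio greater than 1. ∎

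**Theorem 1.** *Suppose Assumption 1 holds. For all $W$, $p$ and $\xi$, every critical weight satisfies*
$$\beta(a)\ge\rho(\kappa)\,\beta^*. \tag{10}$$
*For every $\kappa>2$, equality occurs in an instance with $W=p=2$ and spread $\kappa$. There are also instances of spread $\kappa$ in which $\beta|_{\mathcal A}$ has a local maximizer with negative definite Hessian and efficiency arbitrarily close to $\rho(\kappa)$.*

**Proof.** Let $v=v_a$, $a'\in\mathcal A$ and $v'\in\mathcal V$. We must show that $f(a',v')\ge\rho f(a,v)$. This is clear if $a'=a$ or $v'=v$. Otherwise put
$$L_1=f(a,a';v,v),\quad L_2=f(a,a;v,v'),\quad P=f(a,v),\quad Q=f(a',v').$$
By (4), it suffices to prove
$$\rho L_1^2L_2^2\le P^3Q. \tag{11}$$

This inequality is invariant under rescaling each of the four vectors. Apply Lemma 3 to the spans of $a,a'$ and of $v,v'$. We may then assume that $a=v=\mathbf n(0)$, $a'=\mathbf n(x)$, $v'=\mathbf n(y)$ and $L_1,L_2\ge0$. By (7),
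$$\begin{aligned}
L_1&=\cos x+\mathbf n(x)^TC\mathbf n(0), & P&=1+\mathbf n(0)^TC\mathbf n(0),\\
L_2&=\cos y+\mathbf n(0)^TC\mathbf n(y), & Q&=1+\mathbf n(2x)^TC\mathbf n(2y).
\end{aligned}$$
We claim that, for all $x,y$ and all $C$ with $\|C\|\le c$, these expressions satisfy
$$\rho^{1/4}\,\frac{L_1+L_2}2\le P^{3/4}Q^{1/4}. \tag{12}$$
The arithmetic–geometric mean inequality then gives (11).

The left side of (12) is affine in $C$, and the right side is concave in $C$. By the singular value decomposition, $C$ is a convex combination of matrices $cO$ with $O$ orthogonal. It is therefore enough to take $C=cO$.

Then $\mathbf n(x)^TO\mathbf n(y)\equiv\cos(4x_0+x\pm y)$ for some $x_0$ and a fixed sign. Replacing $y$ by $-y$ if needed, take the plus sign. Put $t=(x+y)/2$, $z=\mathbf n(x_0)$ and $w=\mathbf n(x_0+t)$. We obtain $P=H(z)$, $Q=H(w)$ and
$$\frac{L_1+L_2}2=\cos\frac{x-y}2\,\big[\cos t+c\cos(4x_0+t)\big]=\cos\frac{x-y}2\;H[z,z,z,w].$$
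Thus (12) follows from (8), and (10) is proved.

We now prove sharpness. On $\mathbb R^2\times\mathbb R^2$ consider
$$f_c(a,v)=(1-c)\|a\|^2\|v\|^2+2c(a_1v_1-a_2v_2)^2. \tag{13}$$
This form comes from a positive definite matrix, is symmetric in $a$ and $v$, and satisfies $f_c(z,z)=H(z)$. Its spread is at most $\kappa$ by (5), and the coordinate vectors give equality. After linear changes of variables, any two lines missing the origin can serve as $\mathcal A$ and $\mathcal V$.

Take both lines to be $z+\mathbb Rd$, with $z,d$ from (9). The function $g(s,t)=f_c(z+sd,z+td)$ is symmetric, and $g(s,s)=1-4\eta s^3+3\eta s^4$. Hence $(0,0)$ is stationary with value 1, while $g(1,1)=\rho$. So equality holds in (10).

Finally, replace $z$ by $z_\epsilon=z-\epsilon d$ with small $\epsilon>0$. By (9), there is $d_\epsilon=d+O(\epsilon^2)$ with $H[z_\epsilon,z_\epsilon,z_\epsilon,d_\epsilon]=0$. Define $g$ using $z_\epsilon$ and $d_\epsilon$. The origin is again stationary, and there
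$$g_{ss}=g_{tt}\to2f_c(d,z)>0,\qquad 2(g_{ss}+g_{st})=24\eta\epsilon+O(\epsilon^2).$$
For small $\epsilon$ this gives $|g_{st}|<g_{ss}$, so $\phi''=g_{ss}-g_{st}^2/g_{tt}>0$. The efficiency of this local maximizer of $\beta$ is at most $g(1,1)/g(0,0)$, which tends to $\rho$. ∎

**Corollary 1.** *Suppose Assumption 1 holds and $W\le W^\#$. If some weight guarantees detection of an IF of magnitude $\zeta$, then every critical weight guarantees detection of the IF with the same direction and durations and with magnitude $\zeta/\sqrt{\rho(\kappa)}$.*

**Proof.** Combine (1) and (10). ∎

**Remark 2.** For example, $\rho(2.5)\approx0.886$, $\rho(3)=243/343$ and $\rho(4)\approx0.442$. By the last part of Theorem 1, imposing the second-order conditions of [1], even strictly, does not improve the worst case.

### 4.2. Uniqueness of the solution

For nonzero $a$ and $v$, let $\vartheta(a,v)\ge0$ be the least number such that
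$$2|f(a,d;v,e)|\le\vartheta(a,v)\sqrt{f(d,v)f(a,e)}$$
whenever $f(a,d;v,v)=f(a,a;v,e)=0$. This quantity controls the curvature of $\phi$ and $\psi$.

**Lemma 5.** *We have $\vartheta\le\kappa-1$. Moreover, for all $d$ and $e$,*
$$\begin{aligned}
\tfrac12d^T\nabla^2\phi(a)\,d&\ge\big(1-\vartheta(a,v_a)^2\big)f(d,v_a),\\
\tfrac12e^T\nabla^2\psi(v)\,e&\ge\big(1-\vartheta(a_v,v)^2\big)f(a_v,e).
\end{aligned} \tag{14}$$

**Proof.** Let $d,e\neq0$ satisfy the two constraints in the definition of $\vartheta$. Apply Lemma 3 to the planes spanned by $a,d$ and by $v,e$, and put $x=1+C_{11}>0$. Up to scaling, $a=v=(1,0)$, $d=(-C_{21},x)$ and $e=(-C_{12},x)$. Substitution gives
$$f(a,d;v,e)=x(C_{22}+\det C),$$
$$f(d,v)=x(1-C_{11}^2-C_{21}^2),\qquad f(a,e)=x(1-C_{11}^2-C_{12}^2).$$
Hence $\vartheta\le2(c+c^2)/(1-c^2)=\kappa-1$.

Now let $v=v_a$, and let $d$ be arbitrary. The Hessian of a partial minimum is a Schur complement, so
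$$\tfrac12d^T\nabla^2\phi(a)\,d=\min_{\xi^Te=0}\big[f(d,v)+4f(a,d;v,e)+f(a,e)\big].$$
Here $\xi^Te=0$ is equivalent to $f(a,a;v,e)=0$. Write $d=d'+\lambda a$ with $f(a,d';v,v)=0$. Then $f(a,d;v,e)=f(a,d';v,e)$ and $f(d',v)\le f(d,v)$. The bracket is therefore at least
$$f(d,v)-2\vartheta\sqrt{f(d,v)f(a,e)}+f(a,e)\ge(1-\vartheta^2)f(d,v).$$
Exchanging the roles of $a$ and $v$ gives the bound for $\psi$. ∎

**Proposition 1.** *Suppose Assumption 1 holds and $\vartheta\le\theta\le1$ everywhere. Then $1/\beta$ is convex on $\mathcal A$, and the optimal weight $a^*$ is the only critical weight. For every $a^0\in\mathcal A$, iteration (3) converges to $a^*$, and for $k\ge1$,*
$$\frac{\beta^*}{\beta(a^{k+1})}-1\le\min\Big\{(\kappa^2-1)\Big(1-\frac{1-\theta^2}{\kappa^2}\Big)^k,\ \frac{16\kappa^2}k\Big\}. \tag{15}$$

**Proof.** By (14), $\phi$ is convex on $\mathcal A$, so every critical weight minimizes it. If there were two minimizers, $\phi$ would be constant on a segment. By analyticity it would be constant on a line, which contradicts coercivity.

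Put $\phi^*=\phi(a^*)$ and $\epsilon_k=\phi(a^k)/\phi^*-1$. Fix $k$, and write $a=a^k$, $v=v_a$, $\|d\|_v^2=f(d,v)$ and $D=\|a-a_v\|_v$. Since $a_v$ is $\gamma(v)$-orthogonal to every $d$ with $1_W^Td=0$,
$$\phi(a^{k+1})\le f(a_v,v)=\phi(a^k)-D^2, \tag{16}$$
and $|\nabla\phi(a)^Td|\le2D\|d\|_v$ for such $d$.

For $v'\in\mathcal V$ we have $f(a,v)\le f(a,v')$. Definition 1 therefore gives
$$f(d,v)\le\kappa^2f(d,v')\qquad(d\in\mathbb R^W,\ v'\in\mathcal V). \tag{17}$$
In particular, $\phi(a^{k+1})\le\|a^*\|_v^2\le\kappa^2\phi^*$ for all $k\ge0$. Thus $\epsilon_1\le\kappa^2-1$.

Let $d=a^*-a$ and $m=(1-\theta^2)/\kappa^2$. Taylor's formula, together with (14) and (17), yields
$$\phi^*\epsilon_k\le2D\|d\|_v-m\|d\|_v^2 .$$
It follows that $D^2\ge m\phi^*\epsilon_k$, and (16) gives $\epsilon_{k+1}\le(1-m)\epsilon_k$.

For $k\ge1$ we also have $\|d\|_v\le\|a\|_v+\|a^*\|_v\le2\kappa\sqrt{\phi^*}$. Hence $\epsilon_{k+1}\le\epsilon_k-\epsilon_k^2/(16\kappa^2)$. As long as the errors are positive, $1/\epsilon_k$ thus grows by at least $1/(16\kappa^2)$ per step. This proves (15). Coercivity and uniqueness give $a^k\to a^*$. ∎

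**Theorem 2.** *Suppose Assumption 1 holds and $\kappa\le2$. For every fault direction, $1/\beta$ is convex on $\mathcal A$, and (2) has exactly one solution, which is the optimal weight. Iteration (3) converges to it from every $a^0\in\mathcal A$, with*
$$\frac{\beta^*}{\beta(a^{k+1})}-1\le\min\Big\{3\Big(2-\frac2\kappa\Big)^k,\ \frac{64}k\Big\}\qquad(k\ge1).$$

**Proof.** By Lemma 5, Proposition 1 applies with $\theta=\kappa-1$. ∎

### 4.3. Hardness above the threshold

For $\kappa\le2$, Theorem 2 gives relative accuracy $\epsilon$ after solving $O(1/\epsilon)$ linear systems. Just above 2, inverse-polynomial accuracy is NP-hard to obtain. Lemma 2 is a standard source of such results; the new point is that the spread stays close to the threshold.

**Theorem 3.** *Given rational $\Gamma\succ0$ and $\xi$, it is NP-hard to approximate $\beta^*$ within relative error $W^{-5}/100$. This holds even when $p=W\ge3$ and $\kappa\le2+4/(W-2)$.*

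**Proof.** Take a graph on $n\ge2$ vertices with adjacency matrix $A$ and clique number $q$. Put $W=p=n+1$ and $\eta=1/n$. For the weight, use the coordinates $x_0=1_W^Ta$ and $x_i=a_i$, $1\le i\le n$. Write $v=(y_0,\dots,y_n)$, with $\xi^Tv=y_0$. Set $z=(x_iy_i)_{i=1}^n$ and
$$f=\Big(\sum_{i=0}^nx_i^2\Big)\Big(\sum_{j=0}^ny_j^2\Big)+(1+\eta)\Big(x_0y_0-\sum_{i=1}^nz_i\Big)^2-\eta\,z^TAz .$$
As a quadratic form in the products $x_iy_j$, this has a rational matrix. The matrix is positive definite because $\eta\|A\|<1$. Also, $f$ lies between $1-\eta$ and $2+2\eta$ times its first term. By (5), $\kappa\le2+4/(n-1)$.

Let $x_0=y_0=1$ and $w=\sum_i|z_i|$. The Cauchy–Schwarz inequality and Lemma 2 give
$$f\ge(1+w)^2+(1+\eta)\max(1-w,0)^2-\eta(1-1/q)w^2 .$$
For $w\le1$, equality holds at $x_i=y_i=\sqrt{wz_i^*}$, where $z^*$ is a maximizer in Lemma 2. For $w\ge1$, the right side is increasing. Therefore
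$$\frac1{2\beta^*}=\min_{0\le w\le1}\Big[2+\eta-2\eta w+\Big(2+\frac\eta q\Big)w^2\Big]=2+\eta-\frac{\eta^2}{2+\eta/q}.$$
For $q=1,\dots,n$, these values lie in $[2,3]$ and differ from one another by at least $n^{-5}/9$. The stated accuracy therefore determines $q$, which is NP-hard to compute. ∎

## 5. Further results for weakly stationary processes

Every positive definite matrix can occur as a sample covariance matrix. In this section $\Gamma$ is a population matrix, so it is block Toeplitz and is built from $R_l=\operatorname{Cov}(X_k,X_{k-l})$. Conversely, every positive definite block Toeplitz matrix arises from a stationary vector autoregression, through the Yule–Walker equations [14].

### 5.1. Sharpness of the threshold

**Proposition 2.** *For every $\kappa_0>2$, there is a block Toeplitz $\Gamma\succ0$ with $W=3$, $p=2$ and $\kappa<\kappa_0$ that has a non-optimal critical weight for $\xi=(1,0)^T$.*

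**Proof.** Choose $c\in(1/3,1/2)$ with $(1+c)/(1-c)<\kappa_0$. Write (13) as $f_c(z,v)=v^T(z_1^2N_1+2z_1z_2N+z_2^2N_2)v$, where
$$N_1=\operatorname{diag}(1+c,1-c),\quad N_2=\operatorname{diag}(1-c,1+c),\quad N=-c\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
The matrix $\left[\begin{smallmatrix}N_1&N\\N&N_2\end{smallmatrix}\right]$ has eigenvalues $1,1,1\pm2c$, so it is positive definite. For small $\epsilon>0$, put $B=N_2+\epsilon N$ and $A=N_2+2\epsilon N+\epsilon^2N_1$, and define
$$R_0=\frac{A+2B+N_2}4,\qquad R_1=\frac{A-N_2}4,\qquad R_2=\frac{A-6B+N_2}4 .$$

Write $2a=s(1,2,1)+t(-1,2,-1)+r(1,0,-1)$. In these coordinates, $\Gamma$ is the direct sum of $\left[\begin{smallmatrix}A&B\\B&N_2\end{smallmatrix}\right]\succ0$ and $B\succ0$, and
$$f(a,v)=f_c\big((\epsilon s,s+t),v\big)+r^2v^TBv .$$
By (5), $\kappa\le(1+c+\epsilon)/(1-c-\epsilon)<\kappa_0$ for small $\epsilon$.

The constraints are $s=1/2$ and $v_1=1$. The point $s+t=r=v_2=0$ is stationary. It is not a minimum, because $H(1,y)<H(1,0)$ for small $y\ne0$ when $c>1/3$. ∎

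### 5.2. A guarantee for all window lengths

By the spectral representation [14], $R_l=\int e^{\mathrm il\omega}F(\omega)\,d\nu(\omega)$, where $\nu$ is a finite measure on the circle and $F\succeq0$ is Hermitian. With $G=\operatorname{Re}F$ and $\hat a(\omega)=\sum_ja_je^{-\mathrm ij\omega}$,
$$f(a,d;v,e)=\int\operatorname{Re}\big(\hat a\,\overline{\hat d}\,\big)\,v^TGe\,d\nu. \tag{18}$$

**Definition 2.** Suppose $G\succ0$ on a set $\Omega$ of full $\nu$-measure. The *spectral spread* $\kappa_s\ge1$ is defined by
$$\kappa_s^2=\sup_{\omega,\omega'\in\Omega}\ \sup_{v,v'\ne0}\frac{(v^TG(\omega)v)\,(v'^TG(\omega')v')}{(v'^TG(\omega)v')\,(v^TG(\omega')v)} .$$

This number does not depend on $W$, and integration in $\omega$ and $\omega'$ shows that $\kappa\le\kappa_s$. Substituting $\kappa_s$ into Theorem 1 is not sharp, however. For $K\ge1$, define
$$\rho_s(K)=\rho\Big(\frac{\sqrt K+1}2\Big)=\begin{cases}1,&K\le9,\\ 27(K-1)^2/(K+3)^3,&K>9.\end{cases}$$

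We need a two-point inequality of reverse hypercontractive type. For uniform marginals and $K\le9$, inequality (20) below is a case of Borell's inequality [15]; see also [16].

**Lemma 6.** *Let $(i,j)\in\{1,2\}^2$ have a strictly positive law $P$ whose odds ratio $P_{11}P_{22}/(P_{12}P_{21})$ is $K$ or $1/K$, where $K\ge1$. Let $X$ be a real function of $i$, and let $Y,Z$ be real functions of $j$ with $\mathbb EZ=0$. Then*
$$\mathbb E\big[(\mathbb E[Z\mid i])^2\big]\le\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2\,\mathbb EZ^2, \tag{19}$$
$$\mathbb E[X^2Y^2]\ge\rho_s(K)\,(\mathbb EX)^2(\mathbb EY)^2. \tag{20}$$
*For each $K$, equality holds in (20) for some $P,X,Y$ with $\mathbb EX=\mathbb EY=1$.*

**Proof.** Let $U(i)\in\{e^\alpha,-e^{-\alpha}\}$ and $V(j)\in\{e^{\alpha'},-e^{-\alpha'}\}$ have mean 0 and variance 1. Choose their signs so that $r=-\mathbb E[UV]\ge0$. Then $P_{ij}=P_{i\cdot}P_{\cdot j}(1-rU(i)V(j))$, and so
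$$K=\frac{1+r^2+2r\cosh(\alpha-\alpha')}{1+r^2-2r\cosh(\alpha+\alpha')}\ge\Big(\frac{1+r}{1-r}\Big)^2. \tag{21}$$
Since $Z$ is a multiple of $V$ and $\mathbb E[V\mid i]=-rU$, this proves (19).

Let $\mu\le1$ be the infimum of $\mathbb E[X^2Y^2]$ over all laws with the given $K$ and all $X,Y$ of mean 1. Suppose $\mu<1$. We first show that it is attained.

The two conditional laws of $j$ differ pointwise by a factor of at most $K$. Hence $1\le\mathbb EY^2\le(P_{i\cdot}+K(1-P_{i\cdot}))\,\mathbb E[Y^2\mid i]$, and the Cauchy–Schwarz inequality gives
$$\frac1{\mathbb E[X^2Y^2]}\le\sum_i\frac{P_{i\cdot}}{\mathbb E[Y^2\mid i]}\le1+2(K-1)P_{1\cdot}P_{2\cdot}.$$
The same bound holds with the other marginal. Along a minimizing sequence, both marginals therefore stay away from zero. Since $P_{ij}\ge P_{i\cdot}P_{\cdot j}/K$, so does $P$, and $\mathbb EX^2\,\mathbb EY^2\le K\,\mathbb E[X^2Y^2]$ keeps $X$ and $Y$ bounded. A minimizer thus exists.

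Write it as $X=1+sU$ and $Y=1+tV$, where $(s,t)\ne(0,0)$. The ratio $\mathbb E[X^2Y^2]/((\mathbb EX)^2(\mathbb EY)^2)$ is stationary under $X\mapsto X(1+\epsilon U)$. It is also stationary under $P\mapsto P(1+\epsilon U)$, which preserves the odds ratio. These two variations give, respectively,
$$\mathbb E[UX^2Y^2]=\mu s,\qquad\mathbb E[UX^2Y^2]=\mu(2s-2rt).$$
Thus $s=2rt$, and symmetrically $t=2rs$. It follows that $r=1/2$ and $s=t\ne0$.

With $g=\sinh\alpha$ and $g'=\sinh\alpha'$, we have $U^2=1+2gU$ and $V^2=1+2g'V$. For this law and arbitrary $s,t$,
$$\mathbb E[X^2Y^2]=(1+s^2)(1+t^2)-2st(1+gs)(1+g't).$$
Both partial derivatives vanish at the minimizer, so
$$1+s^2=(1+2gs)(1+g's)=(1+gs)(1+2g's).$$
Hence $g=g'\ne0$ and $s(1-2g^2)=3g$. Equation (21) now reads $K=9/(1-8g^2)$, so $K>9$, and
$$\mu=1-\frac{27g^4}{(1-2g^2)^3}=1-\frac{K(K-9)^2}{(K+3)^3}=\frac{27(K-1)^2}{(K+3)^3}.$$
In particular, $\mu=1$ when $K\le9$.

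Conversely, let $K>9$. Take $r=1/2$, $g=g'=\sqrt{(K-9)/(8K)}$ and $s=t=3g/(1-2g^2)$. The resulting law is positive because $\cosh2\alpha<5/4$. It attains the displayed value, which is less than 1. ∎

**Theorem 4.** *Let $\Gamma\succ0$ be the population window covariance of a weakly stationary process with $\kappa_s<\infty$. For every fault direction, every critical weight satisfies*
$$\beta(a)\ge\rho_s(\kappa_s^2)\,\beta^*. \tag{22}$$
*If $\kappa_s\le3$, all conclusions of Proposition 1 hold with $\theta=2(\kappa_s-1)/(\kappa_s+1)$. For every $\kappa_s>3$, equality in (22) occurs in an instance with $W=3$ and $p=2$.*

**Proof.** Put $c_s=(\kappa_s-1)/(\kappa_s+1)$. Fix nonzero $a,v,e$ with $f(a,a;v,e)=0$. Let $\langle\cdot\rangle$ denote the mean under the probability measure $|\hat a|^2v^TGv\,d\nu/f(a,v)$, and define
$$b=\frac{v^TGe}{v^TGv},\qquad h=\frac{e^TGe}{v^TGv},\qquad q=1+2b+h>0 .$$
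Since $\kappa_s<\infty$, the functions $b$, $h$ and $1/q$ are bounded. Also $\langle b\rangle=0$. We claim that
$$\langle b^2\rangle\le c_s^2\langle h\rangle,\qquad\langle1/q\rangle\le1/\rho_s(\kappa_s^2). \tag{23}$$

Let $u$ be either $b^2-c_s^2h$ or $1/q-1/\rho_s(\kappa_s^2)$. In both cases $u\le0$ wherever $b=0$. It suffices to prove
$$|b(\omega_2)|\,u(\omega_1)+b(\omega_1)\,u(\omega_2)\le0\qquad\text{whenever }b(\omega_1)>0>b(\omega_2). \tag{24}$$
Indeed, the positive and negative parts of $b$ have equal means. Integrating (24) over both frequencies therefore shows that the integral of $u$ over $\{b\ne0\}$ is nonpositive.

Choose $t_1,t_2>0$ with $t_1+t_2=1$ and $\sum_it_ib(\omega_i)=0$. Diagonalize $G(\omega_1)$ and $G(\omega_2)$ simultaneously on the plane spanned by $v$ and $e$:
$$t_i\,\frac{y^TG(\omega_i)y}{v^TG(\omega_i)v}=\sum_{j=1}^2P_{ij}\,\ell_j(y)^2 .$$
Here $P_{ij}>0$, and $\ell_1,\ell_2$ are independent linear forms. If one of them vanished at $v$, we would have $b(\omega_1)=b(\omega_2)$. So we may normalize $\ell_j(v)=1$.

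Then $P$ is a probability law with $P_{i\cdot}=t_i$ and odds ratio in $[\kappa_s^{-2},\kappa_s^2]$. For $Z(j)=\ell_j(e)$ we have $\mathbb EZ=0$ and
$$b(\omega_i)=\mathbb E[Z\mid i],\quad h(\omega_i)=\mathbb E[Z^2\mid i],\quad q(\omega_i)=\mathbb E[(1+Z)^2\mid i].$$
The first case of (24) now follows from (19). For the second, take $X(i)=1/q(\omega_i)$ and $Y=1+Z$ in (20). Since $\mathbb E[X^2Y^2]=\mathbb EX$, this gives $\mathbb EX\le1/\rho_s(\kappa_s^2)$. The claim (23) is proved.

By (18), (23) and the Cauchy–Schwarz inequality,
$$f(a,d;v,e)^2\le f(d,v)f(a,v)\langle b^2\rangle\le c_s^2f(d,v)f(a,e).$$
Thus $\vartheta\le2c_s$, and Proposition 1 applies when $\kappa_s\le3$.

Next let $a$ be critical, $v=v_a$, $a'\in\mathcal A$ and $v'=v+e\in\mathcal V$. By (4), (18) and the Cauchy–Schwarz inequality,
$$f(a,v)^2=f(a,a';v,v)^2\le f(a',v')\,f(a,v)\,\langle1/q\rangle ,$$
where $q=1$ if $e=0$. Together with (23), this proves (22).

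For sharpness, take an extremal law $P$ from Lemma 6 with $K=\kappa_s^2$. Set
$$R_l=\cos(\pi l/2)D_1+(-1)^lD_2,\quad D_1=\frac{4\operatorname{diag}(P_{11},P_{12})}{P_{1\cdot}^2},\quad D_2=\frac{\operatorname{diag}(P_{21},P_{22})}{P_{2\cdot}^2}. \tag{25}$$
The spectrum is carried by $\pm\pi/2$ and $\pi$, and its spread is $\kappa_s$. For $W=3$,
$$S(a)=\big(a_2^2+(a_1-a_3)^2\big)D_1+(a_1-a_2+a_3)^2D_2 .$$
The two components are uncorrelated and each has a positive definite window covariance, so $\Gamma\succ0$.

Put $X(1)=2a_2/P_{1\cdot}$, $X(2)=(a_1-a_2+a_3)/P_{2\cdot}$ and $Y(j)=v_j$. Take $\xi=(P_{\cdot1},P_{\cdot2})^T$; normalizing it changes neither critical weights nor efficiencies. The constraints become $\mathbb EX=\mathbb EY=1$, and
$$f=\mathbb E[X^2Y^2]+(a_1-a_3)^2v^TD_1v .$$
The point $X=Y=1$, $a_1=a_3$ is stationary with value 1, while the minimum is $\rho_s(K)$. ∎

### 5.3. Uniqueness for long windows

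Equal weights are classically known to be asymptotically efficient for estimating a mean under a continuous positive spectrum [17]. A quantitative form of this idea removes the restriction on the spread for long windows.

**Theorem 5.** *Let $d\nu=d\omega/2\pi$. Suppose that $mI\preceq F(\omega)\preceq MI$ for some $m>0$, and that $G$ is continuous at $0$. Put $u=1_W/W$ and*
$$\varepsilon_W^2=\int\|G(\omega)-G(0)\|^2\,W|\hat u(\omega)|^2\,d\nu .$$
*Then $2(m+M)\varepsilon_W<m^2$ for all sufficiently large $W$. Whenever this inequality holds, the population equations (2) have exactly one solution for every $\xi$. It is the optimal weight, and (3) converges to it from every $a^0\in\mathcal A$.*

**Proof.** The lower bound on $F$ gives $\Gamma\succeq mI$. Since $W|\hat u|^2$ is the Fejér kernel, $\varepsilon_W\to0$.

Let $v,e$ be unit vectors and let $1_W^Td=0$. Then $u^Td=0$, so $G$ may be replaced by $G-G(0)$ in formula (18) for $f(u,d;v,e)$. This gives
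$$|f(u,d;v,e)|\le\varepsilon_W\|d\|/\sqrt W .$$
Write $a_v=u+d_0$. From $f(a_v,d_0;v,v)=0$ we get $m\|d_0\|^2\le-f(u,d_0;v,v)$, and hence $\|d_0\|\le\varepsilon_W/(m\sqrt W)$. It follows that
$$|f(a_v,d;v,e)|\le\Big(1+\frac Mm\Big)\frac{\varepsilon_W\|d\|}{\sqrt W},\qquad f(d,v)f(a_v,e)\ge\frac{m^2\|d\|^2}W .$$
The condition $f(a_v,d;v,v)=0$ is equivalent to $1_W^Td=0$. Therefore $\vartheta(a_v,v)\le2(m+M)\varepsilon_W/m^2<1$, and by homogeneity this holds for all $v\ne0$. By (14), $\psi$ is strictly convex on $\mathcal V$.

If $a$ is critical and $v=v_a$, then $a=a_v$, and $\nabla\psi(v)=2S(a)v$ is parallel to $\xi$. So $v$ is the unique minimizer of $\psi$ on $\mathcal V$, which determines $a$.

Finally, (16) holds without convexity. It shows that the iterates are bounded and that $a^{k+1}-a^k\to0$. By continuity, every limit point is a critical weight and therefore equals $a^*$. ∎

## 6. Numerical examples

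### 6.1. A process with a unique solution

Let $X_k$ be an invertible linear mixture of $p$ independent, nondegenerate stationary AR(1) processes. Let $\lambda_-$ and $\lambda_+$ be their smallest and largest coefficients. Mixing does not change $\kappa_s$, and the ratio of two AR(1) spectra is monotone in $\cos\omega$. Hence
$$\kappa_s=\frac{(1+\lambda_+)(1-\lambda_-)}{(1-\lambda_+)(1+\lambda_-)} .$$
If all coefficients lie in $[0,0.5]$, or all lie in $[0.5,0.8]$, then $\kappa_s\le3$. By Theorem 4, iteration (3) converges to the optimal population weight for every $p$, $W$ and $\xi$.

### 6.2. A process attaining the bound

In (25), take $D_1=\operatorname{diag}(1,9)$ and $D_2=\operatorname{diag}(1,2/3)$, so that $\kappa_s^2=27/2$. Let $W=3$ and $\xi=(2,3)^T/\sqrt{13}$.

The weight $a=(2,1,2)/5$ gives $S(a)=\operatorname{diag}(2,3)/5$. Then $v_a$ is parallel to $1_2$ and $\gamma(1_2)a=1_3$, so $a$ is critical, with $\beta(a)=25/26$.

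The weight $a^*=(7,8,7)/22$ gives $S(a^*)=\operatorname{diag}(25,150)/121$ and $\beta(a^*)=1331/1300$. The ratio of the two values is $1250/1331=\rho_s(27/2)$. By Theorem 4, $a^*$ is optimal and $a$ attains the worst possible efficiency.

## 7. Conclusion and future perspective

Under the nonsingularity assumption of [1], the necessary condition for the OWMA weight has been strengthened to a sharp global guarantee. For spread at most 2, the condition characterizes a unique optimum, and the standard iteration finds it. Above 2, non-optimal solutions can appear, and the general problem is NP-hard. For stationary population covariances, a sharp spectral guarantee with threshold 3 holds for all window lengths.

Three questions remain. The matrices in Theorem 3 need not be block Toeplitz, so the complexity of the population problem is not settled here. Proposition 2 shows that the threshold 2 is sharp for block Toeplitz matrices, but not that the whole curve $\rho(\kappa)$ is. Finally, Remark 1 and Definition 2 give upper bounds on $\kappa$, and tighter computable bounds would widen the practical range of Theorem 2.
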